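\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Phase Transition of Linear Stability\\ for Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear models can recover some target functions from fewer samples than they have parameters. Zhang et al.\ related this behavior to a phase transition in analytic models: a target is never linearly stable when the sample size is below its model rank, and is linearly stable for almost every sample from that size on. Existing proofs pass through a determinant and the theorem on zero sets of multivariate analytic functions. In this work, we prove the full statement using neither. The proof is one induction on the sample size, whose step is one integral in polar coordinates. It uses analyticity only through the fact that a nonzero analytic function of one variable has isolated zeros. We also give a direct proof of the accompanying rank upper bound for deep neural networks.
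\end{abstract}

\section{Introduction}

When do finitely many values determine a function in a given model? For a linear model of dimension $r$, at least $r$ values are needed, and their location matters. For example, three points determine an affine function on the plane unless they are collinear. Zhang et al.\ \cite{source} carried this count over to nonlinear models, replacing the dimension by a \emph{model rank} that depends on the target. Their main theorem \cite[Theorem 1]{source} identifies the model rank as the exact sample size at which the target becomes linearly stable for almost all inputs.

The proof in Ref.~\cite{source}, retained in Ref.~\cite{llr}, has four stages. It converts stability into an equality of ranks by comparing two kernels in the parameter space. It then uses the existence of a sample at which an evaluation determinant is nonzero. Next it applies the \emph{zero-set theorem}, which says that a nonzero real analytic function of several variables vanishes only on a null set. Finally it passes from square to rectangular matrices.

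The shortest treatments of the central step that we know have the same form. Sontag \cite[Remark 2.9]{sontag} takes the nonvanishing of the determinant as known and applies the zero-set theorem. Konda \cite[Appendix C.9]{konda} first constructs one good sample, point by point, and then applies the zero-set theorem to a minor. Xu and Narayan \cite[Lemma 2.1]{xu} and Dell'Accio, Sommariva and Vianello \cite[Theorem 0.1]{dsv} induct on leading minors, using a Schur complement and a Laplace expansion respectively. They too need the zero-set theorem for analytic functions. That theorem has its own proof, for example by the implicit function theorem \cite{mityagin}, or by a further induction on the number of variables through Taylor coefficients \cite[Appendix A]{sontag}.

In this work, we observe that the argument which constructs one good sample already shows that almost every sample is good. The determinant can therefore be deleted, and polar coordinates reduce the remaining analysis to one variable. The ingredients are classical. Lowering the dimension by one evaluation at a time is standard linear algebra, and Ref.~\cite{konda} is its closest use. The almost sure linear independence of random vectors was studied by Eaton and Perlman \cite{eaton}, whose result Malley \cite{malley} derived from Fubini's theorem. Restricting an analytic function to lines through a point is folklore, and a variant with parallel lines appears in Ref.~\cite[Appendix B]{arveson}. Our contribution is to combine these ideas in a single induction that proves the whole theorem.

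In Section \ref{sec:example}, we illustrate the idea on a simple model. In Section \ref{sec:theory}, we state the phase transition and the one lemma behind it. In Section \ref{sec:dnn}, we turn to deep neural networks (DNNs). Complete proofs are in the Appendix.

\section{Sampling one point at a time}\label{sec:example}

Consider the model $\theta_0+\theta_1x_1+\theta_2\theta_3x_2$ of Ref.~\cite{source} and the target $1+x_1$. At $\vth=(1,1,0,0)$, the first-order perturbations of the target form the space $\spn\{1,x_1\}$. A perturbation goes undetected exactly when it vanishes at every training input. After a first input $(a_1,a_2)$, only the multiples of $x_1-a_1$ are undetected. Any second input off the line $x_1=a_1$ leaves only the zero function.

In general, it suffices at each step to follow \emph{one} undetected function $g\neq0$. Any input at which $g$ is nonzero lowers the dimension of the undetected space. At least one such input $\vp$ exists. If $g$ is analytic, then all but countably many points on each ray from $\vp$ serve equally well.

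\section{Linear stability theory}\label{sec:theory}

We use the definitions of Ref.~\cite{source}. A model is a function $f:\R^d\times\R^M\to\R$, differentiable in its parameter $\vth\in\R^M$. A target is a function of the form $f^*=f(\cdot;\vth)$.

\begin{definition}[model rank]
The tangent function space at $\vth$ is $\T_{\vth}=\spn\{\partial_{\theta_j}f(\cdot;\vth)\}_{j=1}^M$. The model rank of a target $f^*$ is
\[
\rank_f(f^*)=\min_{\vth\in\M_{f^*}}\dim\T_{\vth},
\qquad\text{where }\M_{f^*}=\{\vth: f(\cdot;\vth)=f^*\}.
\]
\end{definition}

\begin{definition}[linear stability for recovery]
Let $\ell:\R^2\to[0,\infty)$ satisfy $\ell(a,b)=0$ if and only if $a=b$. Given data $\{(\vx_i,f^*(\vx_i))\}_{i=1}^n$, a point $\vth\in\M_{f^*}$ is linearly stable if $f^*$ is the only minimizer of
\[
\sum_{i=1}^n\ell\big(h(\vx_i),f^*(\vx_i)\big)\qquad\text{over }h\in f^*+\T_{\vth}.
\]
The target $f^*$ is linearly stable if some $\vth\in\M_{f^*}$ is.
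\end{definition}

In an analytic model, every tangent function is real analytic on $\R^d$. We need only the following consequence.

\begin{assumption}\label{ass}
Every tangent function $g$ is continuous and analytic on lines, i.e., $t\mapsto g(\vp+t\vu)$ is real analytic on $\R$ for all $\vp,\vu\in\R^d$.
\end{assumption}

For a linear space $V$ of functions on $\R^d$, define the set of bad samples
\[
B_n(V)=\big\{(\vx_1,\dots,\vx_n)\in(\R^d)^n:\ \text{some nonzero }g\in V\text{ vanishes at every }\vx_i\big\}.
\]
The observation of Section \ref{sec:example} gives the following lemma.

\begin{lemma}[bad samples are negligible, see Appendix \ref{app:theory} for proof]\label{lem}
Let $V$ be a linear space of continuous functions on $\R^d$ that are analytic on lines. If $\dim V\leqslant n$, then $B_n(V)$ is closed and has Lebesgue measure zero.
\end{lemma}

Since the lemma concerns the function space itself, redundant parameters and surplus samples need no separate treatment. Applied to a tangent function space of least dimension, it yields the main theorem of Ref.~\cite{source}.

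\begin{theorem}[phase transition of linear stability, see Appendix \ref{app:theory} for proof]\label{thm:main}
Let $f$ be an analytic model, or any model satisfying Assumption \ref{ass}. Let $f^*$ be a target, sampled at $\vx_1,\dots,\vx_n$.\\
(i) \textbf{Strictly under-determined regime:} for $n<\rank_f(f^*)$, no choice of inputs makes $f^*$ linearly stable.\\
(ii) \textbf{Quasi-determined regime:} for $n\geqslant\rank_f(f^*)$, every choice of inputs outside a closed Lebesgue null subset of $(\R^d)^n$ makes $f^*$ linearly stable.
\end{theorem}

Thus (ii) holds on an open dense set of inputs, and with probability one whenever the inputs have a joint density. Part (i) does not use Assumption \ref{ass}. Its contrapositive is the implicit bias statement \cite[Corollary 1]{source} that a linearly stable interpolation of $n$ points has model rank at most $n$.

\begin{remark}
The text preceding Theorem 1 of Ref.~\cite{source} mentions analyticity in the parameters, whereas its proof uses analyticity in the input. Ref.~\cite{llr} explicitly assumes both, and we read ``analytic model'' in that sense. Analyticity in the parameters alone is insufficient: every target of $f(x;\theta)=\theta\max\{x,0\}$ has model rank $1$, but none is linearly stable when all the inputs are negative.
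\end{remark}

\section{Rank upper bound for deep neural networks}\label{sec:dnn}

Ref.~\cite{source} applies the phase transition to DNNs through a second theorem, which it deduces from the Embedding Principle for critical points \cite{embed1,embed2}. This theorem can also be proved directly in the tangent function space. We consider fully-connected networks with scalar output, with or without biases, that have a common depth and a common differentiable activation. All widths are positive. One network is narrower than another if none of its hidden layers is wider.

\begin{theorem}[rank upper bound for DNNs, see Appendix \ref{app:dnn} for proof]\label{thm:dnn}
Let the network $f$, with $M$ parameters, be narrower than the network $F$. Then every target $f^*$ of $f$ is a target of $F$, and
\[
\rank_F(f^*)\leqslant\rank_f(f^*)\leqslant M.
\]
\end{theorem}

The proof copies a neuron and gives the copy zero output weights. This is a special case of the splitting embedding \cite{embed1,embed2,fukumizu}. Ref.~\cite{llr} already remarks that such embeddings preserve the tangent function space, although its formal proof goes through critical points. We verify that remark directly.

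\section{Conclusions and discussion}

In this work, we prove the phase transition of linear stability by one induction on the sample size. Table \ref{tab} compares its ingredients with those of earlier arguments. The zero-set theorem is not assumed anywhere. On $\R^d$, it is the special case $f(\vx;\theta)=\theta g(\vx)$, $n=1$ of Theorem \ref{thm:main}. Every self-contained proof must therefore establish it, and ours does so with the same integral that handles every other $n$.

\begin{table}[htb]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
proof & linear algebra & analysis\\
\midrule
Refs.~\cite{source,llr} & two kernels, nonzero determinant, submatrices & zero-set theorem\\
Refs.~\cite{sontag,konda} & existence of a good sample, determinant & zero-set theorem\\
Refs.~\cite{xu,dsv} & recursion for leading minors & zero-set theorem, Fubini\\
this work & a proper subspace has smaller dimension & isolated zeros, Tonelli in polar coordinates\\
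\bottomrule
\end{tabular}
\caption{Ingredients used to show that almost every sample is good.}\label{tab}
\end{table}

Like the original theorem, our result concerns uniqueness in a tangent function hyperplane. Whether training selects linearly stable minimizers, which is the linear stability hypothesis of Ref.~\cite{source}, is a separate question that we do not address.

\appendix

\section{Details of linear stability theory}\label{app:theory}

We write $|\cdot|$ for Lebesgue measure. As usual, $(\R^d)^0$ is one point of mass $1$, and the sphere $S^0=\{\pm1\}$ carries counting measure.

\begin{proof}[Proof of Lemma \ref{lem}]
A sample lies outside $B_n(V)$ exactly when the linear map $g\mapsto(g(\vx_i))_{i=1}^n$ is injective on $V$. This map depends continuously on the sample, and injectivity is an open condition in finite dimensions. Hence $B_n(V)$ is closed, and in particular measurable.

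We show $|B_n(V)|=0$ by induction on $n$. If $V=\{0\}$, then $B_n(V)$ is empty, which covers $n=0$. Otherwise, choose $g\in V$ and $\vp\in\R^d$ with $g(\vp)\neq0$. Put $V_{\vx}=\{h\in V:h(\vx)=0\}$. The section of $B_n(V)$ at $\vx_1=\vx$ is $B_{n-1}(V_{\vx})$. So Tonelli's theorem, with $\vx_1$ in polar coordinates about $\vp$, gives
\[
|B_n(V)|=\int_{S^{d-1}}\int_0^\infty\big|B_{n-1}(V_{\vp+t\vu})\big|\,t^{d-1}\,\mathrm{d}t\,\mathrm{d}\vu .
\]
For each $\vu$, the analytic function $t\mapsto g(\vp+t\vu)$ is nonzero at $t=0$, so its zeros are isolated and hence countable. For every other $t$, the subspace $V_{\vp+t\vu}$ omits $g$. It therefore has dimension at most $n-1$, and the integrand vanishes by induction. Thus every inner integral is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\vth\in\M_{f^*}$ and $g\in\T_{\vth}$. The loss of $f^*+g$ is nonnegative, and it is zero exactly when $g$ vanishes at every input, as $g=0$ does. Hence $\vth$ is linearly stable if and only if $(\vx_1,\dots,\vx_n)\notin B_n(\T_{\vth})$.

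(i) Every $\vth\in\M_{f^*}$ has $\dim\T_{\vth}>n$, so the $n$ linear equations $g(\vx_i)=0$ have a nonzero solution $g\in\T_{\vth}$.

(ii) Some $\vth\in\M_{f^*}$ has $\dim\T_{\vth}\leqslant n$, and Lemma \ref{lem} applies to $V=\T_{\vth}$.
\end{proof}

\section{Details of rank upper bound}\label{app:dnn}

\begin{proof}[Proof of Theorem \ref{thm:dnn}]
The bound by $M$ holds because each $\T_{\vth}$ is spanned by $M$ functions. For the other claims, we add neurons one at a time, so we may assume that $F$ has one extra neuron, in hidden layer $l$. Write the parameters of $F$ as $(\vth,\vw,\vv)$. Here $\vth$ collects the parameters of $f$, $\vw$ the input weights and any bias of the new neuron, and $\vv$ its output weights. Then
\begin{equation}\label{eq:embed}
F(\cdot;\vth,\vw,\boldsymbol{0})=f(\cdot;\vth)\qquad\text{for all }\vth,\vw.
\end{equation}

Choose $\vth^*\in\M_{f^*}$ with $\dim\T_{\vth^*}=\rank_f(f^*)$. Let $\vw^*$ copy the input parameters, at $\vth^*$, of an old neuron $j$ in layer $l$. By Eq.~\eqref{eq:embed}, at the point $(\vth^*,\vw^*,\boldsymbol{0})$ we have $F=f^*$, $\nabla_{\vth}F=\nabla_{\vth}f$ and $\nabla_{\vw}F=\boldsymbol{0}$.

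At this point, the new neuron and neuron $j$ compute the same function $h$. Increasing $v_k$ by $\varepsilon$ adds $\varepsilon h$ to the pre-activation of neuron $k$ in layer $l+1$. Increasing the old weight $W^{[l+1]}_{kj}$ from $j$ to $k$ by $\varepsilon$ has exactly the same effect. Hence $\partial F/\partial v_k=\partial f/\partial W^{[l+1]}_{kj}$. The tangent function space of $F$ at this point therefore equals $\T_{\vth^*}$, and $\rank_F(f^*)\leqslant\rank_f(f^*)$.
\end{proof}

\end{document}
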